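# The Strong-Noise Limit of a Two-Population Supralinear Network and Its Bifurcation to Bursting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theories for circuits with noise inside the transfer function rely on weak noise, short correlation times, or a moment closure. We derive an exact limit that needs none of these. We consider one excitatory and one inhibitory population, with a thresholded power-law transfer function and nondegenerate Ornstein–Uhlenbeck input, under an explicit condition that excludes runaway excitation. As the input grows, the rescaled network converges to a Markov process that is reflected at the inhibitory threshold and bursts at the excitatory threshold. All moments converge, uniformly over times bounded away from zero. The classical balance equations fail at leading order. For nonnegative mean inputs with positive balanced rates, we then let the noise become a small fraction of the drive and find an explicit bifurcation threshold, distinct from the Hopf point. On one side, the stationary law concentrates on a cycle of order-one bursts, even if the noiseless fixed point is linearly stable. On the other side, under one further inequality, it concentrates on the balanced rates. We also prove Gaussian tail bounds for the rates at every noise intensity.

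## 1. Introduction

Cortical circuits receive inputs that are large, rapidly varying, and shared across neurons. In a firing rate model [17], shared fluctuations survive population averaging and appear inside the transfer function, which in sensory cortex is close to a thresholded power law [1]. The statistics of such models are known only approximately. Linearization needs weak noise, and Gaussian closures [5, 6] assume the shape of the distribution.

Chipman and Doiron [4] recently proposed to replace powers of Ornstein–Uhlenbeck (OU) noise by Gaussian processes and to close the moments with a lognormal Ansatz. Their theory follows simulated transients well and predicts that noise moves the onset of oscillations. It requires nearly white noise and inputs that stay above threshold. Two questions remain. What does strong, colored noise do to the thresholded network? Where does the noisy network actually begin to oscillate?

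We answer both in the limit of strong input. The usual theory of this limit is that of the balanced state, in which recurrent input cancels external input [15, 1]; see [2] for states in which some populations are silenced, and [12] for recent mathematical work. We find that OU input cannot be cancelled. Its paths have infinite variation, while a firing rate can fall no faster than its leak. The network therefore spends almost all of its time below threshold, and all excitatory activity arrives in bursts. Each burst carries a fixed ratio of inhibitory to excitatory activity, and this ratio determines the onset of large oscillations.

Mathematically, the transfer function acts as a penalty that confines the net input to a quadrant. Penalties that push inward give reflected diffusions [13, 14]. Recurrent excitation pushes outward, so that theory does not apply, and the limit has jumps. We borrow several of its tools: an oscillation inequality in the spirit of [3], the time change of [10], the harmonic functions of [16], and the approach to uniqueness at a vertex through exit laws [11, 14]. Our use of a multiplicative random walk of burst sizes follows Jacob's treatment of an inelastically bouncing particle [7]. To our knowledge, the limit theorem and the bifurcation theorem below are new.

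Section 2 rescales the model. Section 3 constructs the limit and states the convergence theorem. Section 4 locates the bifurcation. Section 5 examines the lognormal Ansatz, and Section 6 lists the limits of the technique. The proofs are in the appendices.

## 2. Rescaling the rate model

The firing rates $r=(r_E,r_I)\ge0$ and external inputs $h=(h_E,h_I)$ obey

$$
\mathcal T\dot r=-r+\lambda\,(Wr+h)_+^n,\qquad \mathrm dh=-\frac{h-\mu}{\tau_N}\,\mathrm dt+\mathrm dM. \tag{2.1}
$$

The power $n\ge1$ acts componentwise, $\mathcal T=\operatorname{diag}(\tau_E,\tau_I)$, and $M$ is a Brownian motion. We write

$$
W=\begin{pmatrix}w_{EE}&-w_{EI}\\ w_{IE}&-w_{II}\end{pmatrix},\qquad
\operatorname{Cov}M(1)=\frac1{\tau_N}\begin{pmatrix}\sigma_E^2&\rho\sigma_E\sigma_I\\ \rho\sigma_E\sigma_I&\sigma_I^2\end{pmatrix}.
$$

All weights $w$, time constants and noise intensities are positive, and $|\rho|<1$. With $\lambda=1$ this is the macroscopic model of [4], with its threshold retained. We denote the state by $X^\lambda=(r,h)$.

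The limit $\lambda\to\infty$ describes two regimes of that model.

- **Strong input.** If $n>1$ and $\mu,\sigma_E,\sigma_I$ are multiplied by $K$, then $r/K$ obeys (2.1) with $\lambda=K^{n-1}$.
- **Strong coupling.** If $W$ and the input are both multiplied by $K$, then $r$ obeys (2.1) with $\lambda=K^n$.

It is convenient to follow the net input $x=(u,v)=Wr+h$ and the cumulative activity $\ell$. They satisfy

$$
x=y+A\ell,\qquad \dot\ell=\lambda x_+^n,\qquad \ell(0)=0, \tag{2.2}
$$

where

$$
A=W\mathcal T^{-1}=\begin{pmatrix}a&-b\\ c&-d\end{pmatrix},\qquad
y(t)=x(0)+h(t)-h(0)-A\int_0^t r\,\mathrm ds. \tag{2.3}
$$

## 3. The Strong-Noise Limit

### 3.1. The fast flow

Both populations are below threshold in the quadrant $Q=\{u\le0,\ v\le0\}$. Its sides are

$$
\partial_E=\{u=0,\ v<0\},\qquad \partial_I=\{v=0,\ u<0\},
$$

and its corner $x=0$ is the state of exact balance. Put $S=Q\setminus\partial_E$.

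For large $\lambda$, the motion outside $Q$ follows the orbits of $\dot x=Ax_+^n$. A ray $v=mu$ in the positive quadrant is invariant when $m$ is a zero of

$$
p(m)=c-dm^n-m(a-bm^n).
$$

We assume throughout that every invariant ray points inward:

$$
p(m)>0\quad\text{for }0\le m\le(a/b)^{1/n}. \tag{S}
$$

This implies $bc>ad$. Both two-population parameter sets displayed in [4] satisfy (S). If (S) fails, the orbit leaving $\partial_E$ is trapped below an invariant ray, where $u$ keeps increasing, and it never returns to $Q$.

Under (S), every orbit outside $Q$ ends in $S$ (Appendix A). Let $J(x)$ be the endpoint of the orbit from $x\notin Q$. For $x\in\partial_E$, use the orbit that leaves $x$ in the direction $(a,c)$. For $x\in S$, put $J(x)=x$. By homogeneity,

$$
J(0,-\zeta)=(-\kappa\zeta,0),\qquad \zeta>0.
$$

We call this transition a *burst*. Here $\kappa=0$ if $p$ has a positive zero, and otherwise

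$$
\kappa=\frac{ab}{cd}\exp\int_0^\infty\frac{a+c-(b+d)m^n}{(1+m)\,p(m)}\,\mathrm dm. \tag{3.1}
$$

A burst delivers the activity

$$
A^{-1}\binom{-\kappa\zeta}{\zeta}=\frac{\zeta}{bc-ad}\binom{b+\kappa d}{a+\kappa c}.
$$

Whatever its size, its ratio of inhibitory to excitatory activity is therefore

$$
q_B=\frac{a+\kappa c}{b+\kappa d}\in\Big[\frac ab,\frac cd\Big). \tag{3.2}
$$

### 3.2. The burst process

Let $Y$ be a continuous adapted process. A solution of the *burst equation* driven by $Y$ is an adapted càdlàg pair $(Z,L)$ such that $Z=(u,v)=Y+AL$, both components of $L$ are nondecreasing, $L_{0-}=0$, $Z_{0-}=Y_0$, and the following rules hold.

- **(B1)** $Z_t=J(Z_{t-})$ for every $t\ge0$.
- **(B2)** The continuous part $L_I^c$ increases only when $v=0$, and $L_E^c$ increases only when $Z=0$.

The *limit network* is $X=(r,h)$, where $h$ is the OU process of (2.1),

$$
\mathcal T\,\mathrm dr=-r\,\mathrm dt+\mathrm dL,\qquad Z=Wr+h, \tag{3.3}
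$$

and $(Z,L)$ solves the burst equation driven by the path (2.3). The initial state is prescribed at time $0-$, and $M$ must be a Brownian motion in the underlying filtration.

Thus the rates decay freely below threshold. At $\partial_I$, inhibition fires just enough to keep $v\le0$. At $\partial_E$, the network bursts. The rules do not say how the process leaves the corner, and they allow excitatory activity to accumulate there. Our first theorem settles both points.

**Theorem 3.1.** *Assume (S). From every initial state, the limit network exists and is unique in law. It is a Markov process, and $L_E^c\equiv0$ almost surely.*

**Theorem 3.2.** *Assume (S), and let $X^\lambda(0)\to X(0-)$ be deterministic initial states.*

1. *The finite-dimensional distributions of $X^\lambda$ at positive times converge to those of $X$.*
2. *For every continuous $f$ of polynomial growth and every $\delta>0$,*
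$$
\lim_{\lambda\to\infty}\ \sup_{t\ge\delta}\big|\mathbb Ef(X^\lambda(t))-\mathbb Ef(X(t))\big|=0.
$$
3. *The network (2.1) with $\lambda$ large has a unique stationary law $\Pi^\lambda$, and the limit network has a unique stationary law $\Pi$. Each attracts every initial state, and $\Pi^\lambda\to\Pi$ weakly and with all moments.*

The theorem covers transients and steady states at every correlation time $\tau_N$. After time zero, the exponent $n$ enters only through $\kappa$. The estimates are uniform over bounded $\mu$, so $\mu$ may be replaced by $\mu_\lambda\to\mu$. In particular, increasing the noise at fixed mean input gives the limit with $\mu=0$.

### 3.3. Comparison with the balanced state

Balanced theory predicts $W\langle r\rangle+\mu=0$ at leading order. With OU input this never holds.

**Corollary 3.3.** *Under (S), the stationary mean rates of the limit network satisfy*

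$$
W\langle r\rangle+\mu<0\ \text{ in both components},\qquad \langle r_I\rangle\ge q_B\langle r_E\rangle .
$$

*Proof.* The semimartingales $u$ and $v$ have nondegenerate Brownian parts. By the occupation time formula, each spends zero time at $0$. Hence $u,v<0$ almost surely under $\Pi$, which gives the first claim. By Theorem 3.1 and (3.2),

$$
L_I-q_BL_E\ \text{ is nondecreasing on }[0,\infty). \tag{3.4}
$$

In the stationary state, (3.3) gives $\mathbb E[L_1-L_0]=\langle r\rangle$. ∎

## 4. Bifurcation Analysis

The noiseless network supports Hopf bifurcations [9]. Suppose that the balanced rates $r^*=-W^{-1}\mu$ are positive, and put

$$
q=r_I^*/r_E^*.
$$

For $n>1$ and large $\lambda$, there is a noiseless fixed point near $r^*$, with Jacobian $\mathcal T^{-1}\big(n\lambda^{1/n}\operatorname{diag}(r^{1-1/n})W-I\big)$. The determinant is positive. The sign of the trace shows that the fixed point is stable if $q>q_H$ and unstable if $q<q_H$, where

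$$
q_H=(a/d)^{n/(n-1)}.
$$

Corollary 3.3 points to a different threshold. If $q<q_B$, the mean rates stay away from $r^*$ however weak the noise is. We now determine what the network does instead.

Multiply $\sigma_E$ and $\sigma_I$ by $\varepsilon$. Let $\Pi_\varepsilon$ be the stationary law of the rates in the limit network. By Theorem 3.2, it is the limit of the stationary laws of the rates in (2.1).

**Theorem 4.1.** *Assume (S), $\mu_E>0$, $\mu_I\ge0$ and $r^*>0$.*

*(a) If $q<q_B$, the equation*

$$
\tau_E\log\frac{r_E^*+\kappa z\,w_{II}}{r_E^*-z\,w_{EI}}
=\tau_I\log\frac{r_I^*+\kappa z\,w_{IE}}{r_I^*-z\,w_{EE}} \tag{4.1}
$$

*has exactly one root $z_*$ in $(0,r_E^*/w_{EI})$. Let $t_*$ be the common value of its two sides. As $\varepsilon\to0$, $\Pi_\varepsilon$ converges weakly to the time average of the cycle*

$$
r(t)=e^{-t\mathcal T^{-1}}\big(r^*+\kappa z_*(w_{II},w_{IE})\big),\qquad 0\le t<t_*,
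$$

*which is closed by one burst.*

*(b) If $q\ge q_B$ and $\kappa\mu_I\le\mu_E$, then $\Pi_\varepsilon$ converges weakly to the point mass at $r^*$.*

In the window $q_H<q<q_B$, linearization predicts small fluctuations around a stable fixed point, while the noisy network oscillates with amplitude of order one. The window does not shrink as $\varepsilon\to0$. This is an exact counterpart, at strong input, of the early onset of oscillations reported in [4].

For an example, take

$$
n=2,\qquad \tau_E=1,\quad \tau_I=2,\qquad W=\begin{pmatrix}1&-2\\4&-6\end{pmatrix},\qquad 0\le\mu_I<3\mu_E.
$$

Then $p(m)=(1-m^2)(3-m)+1$, so (S) holds. Since $p(2)<0$, we have $\kappa=0$ and $q_B=1$, whereas $q_H=1/9$. Here

$$
q=\frac{4\mu_E-\mu_I}{6\mu_E-2\mu_I}\ge\frac23 .
$$

For each such input, the noiseless fixed point is therefore stable at large $\lambda$. The noisy network nevertheless bifurcates at $\mu_I=2\mu_E$. Below this value it bursts with period $t_*=-2\log(2q-1)$. At $\mu_I=0$, the excitatory rate changes ninefold during each cycle.

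The opposite order of thresholds also occurs. Since $q_B<c/d$, we have $q_B<q_H$ whenever $w_{II}$ is small enough.

## 5. Goodness of the Lognormal Ansatz

An expansive transfer function might be expected to produce heavy tails. Under (S), feedback prevents this.

**Theorem 5.1.** *Assume (S). There is $\lambda_0$ such that, for initial states in any bounded set, some constant $C$ satisfies*

$$
\mathbb E\exp\big(|r(t)|^2/C\big)\le C\qquad\text{for all }t\ge0,\ \lambda\ge\lambda_0.
$$

*If $n>1$, any $\lambda_0>0$ is allowed.*

In particular, the bound holds for the unscaled supralinear network at every noise intensity. The $j$th moments of the rates are at most $(Cj)^{j/2}$, while those of a nondegenerate lognormal law grow like $e^{\mathrm{const}\cdot j^2}$. The lognormal Ansatz may fit low moments well, as it does in [4], but it is never exact.

## 6. Limits of the Technique

### 6.1. Two populations and rough input

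The proof of uniqueness is planar and needs $|\rho|<1$. The roughness of the input is also essential, because it forces a burst at every contact with $\partial_E$. We make no claim for differentiable inputs or for more populations.

### 6.2. The order of limits

We prove no rate of convergence in $\lambda$. Theorem 4.1 sends $\lambda\to\infty$ before $\varepsilon\to0$, so it does not describe moderate input strength. It also leaves open the case in which $q\ge q_B$ and $\kappa\mu_I>\mu_E$.

### 6.3. The moments are not closed

The limit process determines every moment, but we do not reduce the moments to finitely many differential equations.

## 7. Conclusion

For a stabilized two-population network, strong colored noise inside a thresholded nonlinearity has an exact description. The net input diffuses below threshold, is reflected by inhibition, and is reset by excitatory bursts. This description is valid for transients and for arbitrarily long times. Because every burst recruits a fixed proportion of inhibition, the limit network can sustain only mean rates with $\langle r_I\rangle\ge q_B\langle r_E\rangle$. Under the hypotheses of Theorem 4.1, large oscillations begin when the balanced rates violate this inequality.

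## Appendix A. The basic estimate and the fast flow

Constants $C$ may change from line to line.

On $\Omega=\{x\ne0:\max(u,v)\ge0\}$, define $\pi(x)=x_+^n/(u_+^n+v_+^n)$, extended by $(1,0)$ on $\partial_E$ and by $(0,1)$ on $\partial_I$. This function is locally Lipschitz and homogeneous of degree zero.

The field $A\pi$ equals $(a,c)$ where $v\le0$ and $(-b,-d)$ where $u\le0$. It turns counterclockwise in both regions. Where $u,v>0$, its angular component has the sign of $p(v/u)$. By (S), its radial component is negative wherever its angular component vanishes.

**Lemma A.1.** *There is $C$, depending only on $A$ and $n$, such that every solution of (2.2), with any $\lambda>0$ and any continuous $y$, satisfies*

$$
|\ell(t_2)-\ell(t_1)|\le C\Big(|x(t_1)|+\sup_{t_1\le t\le t_2}|y(t)-y(t_1)|\Big). \tag{A.1}
$$

*Proof.* Suppose not. Multiplying $(x,y,\ell)$ by a positive constant changes only $\lambda$. After shifting time and rescaling, we obtain solutions with $(\ell_E^j+\ell_I^j)(t_j)=1$ and $\sup_{[0,t_j]}|y^j|\to0$.

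Use $s=\ell_E^j+\ell_I^j\in[0,1]$ as the parameter. Then $\ell^j$ is $1$-Lipschitz, and for almost every $s$ we have $x^j\notin Q$ and $\mathrm d\ell^j/\mathrm ds=\pi(x^j)$. Along a subsequence, $\ell^j\to\ell$ and $x^j\to x=A\ell$ uniformly. Since $A$ is invertible, $|x(s)|$ is comparable to $s$. Hence $x(s)\in\Omega$ and $x'=A\pi(x)$ for $s>0$.

The polar angle $\theta\in[-\pi/2,\pi]$ solves $\theta'=G(\theta)/|x|$ for a Lipschitz function $G$. It is therefore monotone and has a limit as $s\downarrow0$. This limit is a zero of $G$, because $\int_0\mathrm ds/|x|=\infty$. Thus $|x|'$ is negative for small $s$, which contradicts $x(0)=0$. ∎

For the network, $|r(t)|\le|r(0)|+C|\ell(t)|$. Lemma A.1, (2.3) and Gronwall's inequality give global existence and

$$
\sup_{[0,t]}\big(|r|+|\ell|\big)\le C_t\Big(|r(0)|+\sup_{[0,t]}|h|\Big), \tag{A.2}
$$

uniformly in $\lambda$.

With $y$ constant, Lemma A.1 shows that the fast orbit from $x$ has length at most $C|x|$. It converges to an equilibrium, that is, to a point of $Q$. This point is not in $\partial_E$, since $u$ increases near that side. So $J$ is well defined.

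The orbit from $(0,-1)$ runs straight to $(a/c,0)$. In the positive quadrant, $m=v/u$ satisfies

$$
\frac{\mathrm d\log u}{\mathrm dm}=\frac{a-bm^n}{p(m)}.
$$

If $p$ has a positive zero, the orbit stays below that ray and must end at $0$. Otherwise it reaches $(0,v_1)$, where

$$
\log v_1=\log\frac ac+\int_0^\infty\Big(\frac{a-bm^n}{p(m)}+\frac1{1+m}\Big)\mathrm dm.
$$

It then runs straight to $(-bv_1/d,0)$. This proves (3.1).

## Appendix B. Identification of limit points

### B.1. Deterministic limits

**Lemma B.1.** *Let $\ell^j$ solve (2.2), with $\lambda_j\to\infty$ and $y^j\to y$ locally uniformly. Along a subsequence there is a nondecreasing càdlàg $L$ such that $\ell^j(t_j)\to L_t$ whenever $t_j\to t>0$ and $L$ is continuous at $t$. Put $Z=y+AL$ and $Z_{0-}=y(0)$. Then:*

1. *$Z_t\in Q$, $L_E^c$ increases only when $u=0$, and $L_I^c$ increases only when $v=0$.*
2. *For every $t\ge0$, either $Z_t=J(Z_{t-})$ or $Z_t=Z_{t-}\in\partial_E$.*

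*Proof.* As functions of $s=t+\ell_E^j(t)+\ell_I^j(t)$, the time and the activity are $1$-Lipschitz. Pass to a locally uniform limit $(\hat t,\hat\ell)$, and put $\hat x=(\hat u,\hat v)=y(\hat t)+A\hat\ell$. The bound (A.1) passes to the limit, so $\hat t(s)\to\infty$. From (2.2), for almost every $s$:

- $\hat t'+\hat\ell_E'+\hat\ell_I'=1$;
- $\hat\ell_E'=0$ where $\hat u<0$, and $\hat\ell_I'=0$ where $\hat v<0$;
- $\hat t'=0$ and $\hat\ell'=\pi(\hat x)$ where $\hat x\notin Q$.

Write $\{s:\hat t(s)=t\}=[s_-,s_+]$ and define $L_t=\hat\ell(s_+)$. The convergence follows by monotonicity. We have $Z_{t-}=\hat x(s_-)$ and $Z_t=\hat x(s_+)$. The third property gives $Z_t\in Q$. The measure $\mathrm dL^c$ is the image of $\mathrm d\hat\ell$ outside the nontrivial intervals $[s_-,s_+]$, so the second property gives item 1.

No interval on which $\hat t$ is constant can begin at a point of $S$. In the interior of $Q$, this would contradict the first two properties. At $\partial_I$, it would force $\hat\ell_I'=1$ and carry $\hat x$ into the interior. At $0$, it would contradict (A.1).

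If such an interval begins at $\partial_E$, then initially $\hat\ell_E'=1$, so $\hat x$ leaves $Q$. Once outside $Q$, it follows the fast orbit to its endpoint with $\hat t$ constant. That endpoint lies in $S$, so the interval ends there. This proves item 2. ∎

### B.2. The noisy network

By (A.2), the family consisting of $M,h,y$ and the reparametrized pair above is tight. Take a subsequential limit, realize it almost surely, and apply Lemma B.1. The rates converge at continuity times of $L$, and their limit solves (3.3). The limiting driver is

$$
Y_t=Y_0+M_t+\int_0^t\beta\,\mathrm ds,\qquad \beta=-Ar-(h-\mu)/\tau_N. \tag{B.1}
$$

Future increments of $M$ remain independent of the past of $(M,L)$. Hence $M$ is a Brownian motion in their augmented filtration.

We claim that $Z_t$ never lies in $\partial_E$. Let $t$ be the first entrance time into $\{u=0,\ v\le-1/j\}$, and suppose it is finite. Just after $t$ we have $v<0$. There is then no jump and $L_I$ is constant. Since $u\le0$ and $L_E$ is nondecreasing, $Y_E(s)\le Y_E(t)$ for all $s$ slightly larger than $t$. For a Brownian motion with locally bounded drift, this has probability zero at a stopping time. This proves the claim, and hence (B1) and (B2).

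So the limit network exists. The same argument with $y=z+M$ gives a solution of the *driftless* burst equation from any $z$.

Finally, a burst at a fixed time $t>0$ would require $Y_E(s)\le Y_E(t)$ for all $s$ slightly smaller than $t$. Thus every fixed $t>0$ is almost surely a continuity time.

## Appendix C. Proof of Theorem 3.1

### C.1. Removing the drift

Every solution of the burst equation satisfies (A.1) for $t_1\ge0$, with $(Z,Y,L)$ in place of $(x,y,\ell)$. To see this, let $B$ be the bracket in (A.1). Bursts end at $v=0$, and $L$ is constant while $v<0$, so $|v|\le B$. Each burst therefore lands within $\kappa B$ of the corner. After the last burst or visit to the corner, or after $t_1$ if there is none, only $L_I$ grows. The bound on $v$ limits this growth to $CB$. Hence $|Z|\le CB$, and $L=A^{-1}(Z-Y)$ gives the claim.

It follows that (A.2) holds for every solution of the limit network. On bounded time intervals, $|\beta_t|\le C(1+\sup_{[0,t]}|M|)$. Novikov's condition then holds on short subintervals, so Girsanov's theorem removes the drift in (B.1) [8, Section 3.5]. The inverse density is a functional of $(Z,L)$. It suffices to prove uniqueness in law and $L_E^c=0$ in the driftless case. The Markov property then follows from uniqueness by conditioning.

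We need two facts about any driftless solution. First, it spends zero time at the corner, by the occupation time formula for $v$. Second, it is unbounded. Otherwise $L_E=(A^{-1}(Z-Y))_E$ would become negative, because the Brownian motion $(A^{-1}Y)_E$ is unbounded above.

### C.2. Motion away from the corner

Let $T_0$ be the first visit to the corner. Between bursts, $L_I$ is the one-dimensional Skorokhod reflection term for $v$. Bursts can accumulate only at the corner. Up to $T_0$, the solution is therefore a function of $Y$. Write $P_z$ for its law when started at $z\in S\setminus\{0\}$. These laws are invariant under Brownian scaling.

Put $\tilde u=-\sqrt{\tau_N}\,u/\sigma_E$ and $\tilde v=-\sqrt{\tau_N}\,v/\sigma_I$. For the rest of this appendix, identify $Z$ with the complex number

$$
\frac{\tilde u-\rho\tilde v}{\sqrt{1-\rho^2}}+i\tilde v.
$$

The driver becomes a standard planar Brownian motion, and $Q$ becomes the wedge $0\le\arg z\le\psi$, where $\psi=\arccos(-\rho)$. On $\partial_I=\{\arg z=0\}$, the direction of reflection is $i-\tan\vartheta$. A burst sends $Re^{i\psi}$ to $kR$. The constants are

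$$
\tan\vartheta=\frac{\rho-g}{\sin\psi},\quad |\vartheta|<\frac\pi2,\qquad g=\frac{b\sigma_I}{d\sigma_E},\qquad k=\frac{\kappa\sigma_I}{\sigma_E}.
$$

Let $\gamma_\pm=(\vartheta\pm\pi/2)/\psi$. Since $\cos(\psi-\vartheta)=-g\cos\vartheta<0$, we have

$$
\gamma_-<0<\gamma_+<1. \tag{C.1}
$$

In the clock $\int|Z|^{-2}\mathrm dt$, the process $\log Z$ is a Brownian motion in a strip, obliquely reflected at the lower side. Its imaginary part reaches $\psi$ in finite clock time. Hence the first burst occurs in finite time, and $Z$ stays away from the corner until then.

The function

$$
\Phi_\gamma(z)=|z|^\gamma\cos(\gamma\arg z-\vartheta)
$$

is harmonic, and its derivative in the direction of reflection vanishes on $\partial_I$. So $\Phi_\gamma(Z)$ is a local martingale between bursts. For $\gamma\in(\gamma_-,\gamma_+)$ it is comparable to $|Z|^\gamma$. Up to the first burst it is bounded in $L^{1+\delta}$ for small $\delta$, because $\Phi_{(1+\delta)\gamma}(Z)$ is a positive supermartingale.

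Suppose $k>0$. The ratios of the moduli of successive landing points are independent and identically distributed. By optional stopping, their $\gamma$th moment is

$$
\mathcal M(\gamma)=\frac{k^\gamma\cos\vartheta}{\cos(\gamma\psi-\vartheta)}.
$$

The function $\log\mathcal M$ is strictly convex, vanishes at $0$, and tends to infinity at $\gamma_\pm$. We define $\alpha$ and $\Phi$ in three cases.

- If $k>0$ and $\mathcal M'(0)\ge0$, the logarithms of the landing radii form a random walk that does not tend to $-\infty$. Thus $T_0=\infty$. Put $\alpha=0$ and $\Phi=1$.
- If $k>0$ and $\mathcal M'(0)<0$, let $\alpha\in(0,\gamma_+)$ solve $\mathcal M(\alpha)=1$. Put $\Phi=\Phi_\alpha$.
- If $k=0$, put $\alpha=\gamma_+$ and $\Phi=\Phi_\alpha$, which vanishes on $\partial_E$.

In each case, bursts leave $\Phi$ unchanged, and $0<\Phi(z)\le|z|^\alpha$ on $S\setminus\{0\}$. By (C.1), $\alpha<1$.

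Let $U_R=\inf\{t:|Z_t|\ge R\}$ and $\bar k=\max(1,k)$. If $|z|<R$, then $R\le|Z_{U_R}|\le\bar kR$, and optional stopping gives

$$
E_z\big[\Phi(Z_{U_R});\,U_R<T_0\big]=\Phi(z). \tag{C.2}
$$

### C.3. The exit law

**Lemma C.1.** *As $z\to0$ in $S\setminus\{0\}$, the law $P_z(Z_{U_1}\in\cdot\mid U_1<T_0)$ converges in total variation to a probability law $\nu$.*

*Proof.* Let $\mathcal A=\{z\in S:1\le|z|\le\bar k\}$. Put $\delta(z)=1$ if $k>0$, and $\delta(z)=\psi-\arg z$ if $k=0$. On $\mathcal A$, $\Phi$ is comparable to $\delta$. We claim that for large $N$ there is a nonzero measure $\omega$ such that, for all $z\in\mathcal A$,

$$
P_z(Z_{U_N}\in\cdot,\ U_N<T_0)\ge\delta(z)\,\omega,\qquad P_z(U_N<T_0)\le C\delta(z). \tag{C.3}
$$

Use the strip representation. If $k>0$ or $\arg z\le\psi/2$, the process reaches the bisector $\arg z=\psi/2$ after at most one burst. The maximal change in $\log|Z|$ until then is tight, uniformly in $z$. The upper bound in (C.3) is trivial in these cases.

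Now let $k=0$ and $\arg z>\psi/2$. The angle leaves $(\psi/2,\psi)$ through the bisector with probability $2\delta(z)/\psi$, and its mean exit clock is at most $C\delta(z)$. By Doob's inequality, $\log|Z|$ changes by more than $\log(N/2\bar k)$ before this exit with probability at most $C\delta(z)/\log^2(N/2\bar k)$. This gives the upper bound.

In all cases, for large $N$, the process reaches the bisector with probability at least $\delta(z)/C$ while its modulus stays in $[2/N,N/2]$. From there it is an ordinary Brownian motion until it leaves the open sector of radius $N$. By Harnack's inequality, its exit laws on the outer arc dominate one nonzero measure. This proves (C.3).

By (C.2),

$$
K(z,\mathrm dz')=\frac{\Phi(Nz')}{\Phi(z)}\,P_z\big(Z_{U_N}/N\in\mathrm dz',\ U_N<T_0\big)
$$

is a Markov kernel on $\mathcal A$. By (C.3), it satisfies Doeblin's condition. Hence $K^j(z,\cdot)$ converges in total variation to a law $\varpi$, uniformly in $z$.

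For bounded $f$, put

$$
F_f(z)=\frac{E_z[f(Z_{U_N}/N);\,U_N<T_0]}{\Phi(z/N)}.
$$

Then $|F_f|\le C\|f\|_\infty$ on $\mathcal A$, and $F_1>0$. If $|z|<N^{-j-1}$, stop successively at the radii $N^{-j-1},\dots,N^{-1}$. Scaling and (C.2) give

$$
\frac{E_z[f(Z_{U_1});\,U_1<T_0]}{\Phi(z)}=\int K^jF_f\,\mathrm d\varpi_z
$$

for some probability law $\varpi_z$ on $\mathcal A$. As $z\to0$ we may let $j\to\infty$. The right side then tends to $\varpi(F_f)$, uniformly over $\|f\|_\infty\le1$. Divide by the same identity with $f=1$. ∎

### C.4. Leaving the corner

Take any driftless solution and a stopping time at which it is at the corner. We claim that its position when it next reaches modulus at least $\epsilon$ has conditional law $\nu_\epsilon$, the dilation of $\nu$ by $\epsilon$.

Fix $\epsilon'<\epsilon/\bar k$. Wait until $|Z|\ge\epsilon'$, run until the process reaches either the corner or modulus $\epsilon$, and repeat if necessary. The path is càdlàg and unbounded, so finitely many trials suffice. The exit law is thus a mixture of the laws $P_z(Z_{U_\epsilon}\in\cdot\mid U_\epsilon<T_0)$ with $|z|\le\bar k\epsilon'$. Letting $\epsilon'\to0$ in Lemma C.1 proves the claim.

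**Uniqueness.** Starting at $T_0$, divide time into alternating pieces. A *waiting interval* runs from the corner until $|Z|\ge\epsilon$. An *excursion* runs from there to the next visit to the corner, if there is one. Given the past, each excursion, together with its increments of $Y$, has law $\int P_z\,\nu_\epsilon(\mathrm dz)$.

Delete the waiting intervals and the increments of $Y$ over them. The resulting pair $(Z^\epsilon,Y^\epsilon)$ has the same law for every solution. In a bounded interval, the deleted time is at most the time spent in $\{|Z|<\epsilon\}$, which tends to zero. The deleted part of $Y$ is a stochastic integral whose quadratic variation therefore tends to zero. By right continuity, $(Z^\epsilon_t,Y^\epsilon_t)\to(Z_t,Y_t)$ in probability. This determines the law of $(Z,Y)$, and hence of $(Z,L)$.

**No activity at the corner.** Fix $R>|Z_0|$. By (C.2), each excursion reaches modulus $R$ with probability at least $\nu(\Phi)\epsilon^\alpha/(\bar kR)^\alpha$. The expected number of waiting intervals before $U_R$ is therefore $O(\epsilon^{-\alpha})$.

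Over each of them, $\Delta L=A^{-1}(\Delta Z-\Delta Y)$ and $|\Delta Z|\le\bar k\epsilon$. The sum of the $|\Delta Z|$ has mean $O(\epsilon^{1-\alpha})$, which tends to zero because $\alpha<1$. The sum of the $\Delta Y$ tends to zero in probability, as above. By (B2), all growth of $L_E^c$ occurs in waiting intervals. Hence $L_E^c(U_R)=0$. Let $R\to\infty$. ∎

## Appendix D. Tails and long times

### D.1. Proof of Theorem 5.1

We first show that there are $t_0,\epsilon_0,\lambda_0$ such that, for any continuous $h$,

$$
\lambda\ge\lambda_0,\quad |r(0)|\le1,\quad \sup_{[0,t_0]}|h|\le\epsilon_0
\quad\Longrightarrow\quad |r(t_0)|\le\tfrac12. \tag{D.1}
$$

Consider any limit given by Lemma B.1 with $\lambda_j\to\infty$, $h^j\to0$ and $|r^j(0)|\le1$. Then $Z=Wr$ with $r\ge0$. This excludes $\partial_E$, since $W^{-1}(0,v)$ is negative for $v<0$. So the limit is continuous after a bounded initial jump, and $L_E$ can increase only when $r=0$. Thus $r_E(t)\le Ce^{-t/\tau_E}$.

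The rate $r_I$ decays freely except when $w_{II}r_I=w_{IE}r_E$. Starting from the last such time, we obtain $|r(t)|\le C_1e^{-t/\max(\tau_E,\tau_I)}$, with the same $C_1$ for all limits. Choose $t_0$ so that this bound is below $1/2$. Counterexamples to (D.1) with $\lambda_j\to\infty$ and $h^j\to0$ would now give a contradiction.

The pair $(r/R,h/R)$ solves the rate equation with $\lambda R^{n-1}$ in place of $\lambda$. Apply (D.1) with

$$
R=\max\Big(R_0,\ |r(t)|,\ \epsilon_0^{-1}\sup_{[t,t+t_0]}|h|\Big).
$$

Here $R_0=1$ suffices for $\lambda\ge\lambda_0$. If $n>1$, a larger $R_0$ accommodates any positive lower bound on $\lambda$. Iterating and using (A.2) gives

$$
|r(t)|\le C2^{-t/t_0}|r(0)|+C\sum_{i\ge0}2^{-i}(1+h_i^*), \tag{D.2}
$$

where $h_i^*$ is the supremum of $|h|$ on $[t-(i+1)t_0,\,t-it_0]\cap[0,\infty)$, and is zero if this set is empty. Suprema of an OU process over intervals of length $t_0$ have uniform Gaussian tails. Jensen's inequality completes the proof. ∎

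### D.2. Loss of memory, uniformly in $\lambda$

Let $P_t^\lambda$ be the transition semigroup of (2.1).

**Lemma D.1.** *There is $\lambda_1$ such that, for every bounded Lipschitz $f$ and every $R$,*

$$
\omega(R):=\limsup_{t\to\infty}\ \sup_{\lambda\ge\lambda_1}\ \sup_{|X|,|X'|\le R}\big|P_t^\lambda f(X)-P_t^\lambda f(X')\big|=0.
$$

*Proof.* **Step 1.** Suppose that $X$ and $X'$ have the same net input and that $|r-r'|\le2\epsilon$. Put $e(t)=e^{-t\mathcal T^{-1}}(r'-r)$. If $(r(t),h(t))$ starts from $X$, then $(r+e,\,h-We)$ starts from $X'$. It has the same net input and solves the rate equation. Its external input is an OU process with an added deterministic drift, whose $L^2(0,\infty)$ norm is at most $C\epsilon$. The Cameron–Martin theorem gives

$$
|P_t^\lambda f(X)-P_t^\lambda f(X')|\le C_f\,\epsilon\qquad\text{for all }t,\lambda.
$$

**Step 2.** By (D.2), there is $R_1$ with the following property. For each $R$, there is a time at which $|X^\lambda|\le R_1$ with probability at least $1/2$, for all initial states of norm at most $R$ and all $\lambda\ge\lambda_0$.

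Now start from $|X|\le R_1$. By (A.2) and Tanaka's formula, the expected local times of $u$ and $v$ on $[0,1]$ are bounded uniformly in the level and in $\lambda$. The expected time with $|u|\le\delta$ or $|v|\le\delta$ is thus at most $C\delta$. By the bound on $\ell$, the expected time with $\max(u,v)>\delta$ is at most $C/(\lambda\delta^n)$. Choose $\delta$ small, and then $\lambda_1$ and $R_2$ large. With probability at least $1/2$, the process enters

$$
\{\max(u,v)\le-\delta,\ |X|\le R_2\}
$$

by time $1$.

While $x$ stays in $Q$, the rates decay freely, and $x$ is an OU process plus a smooth deterministic function. Choose $t_1\ge2$ so that free decay for a time $t_1-1$ reduces $R_2$ to at most $\epsilon$. Kill $x$ when it leaves a large bounded convex subdomain of the interior of $Q$. Its transition density on a fixed disc is bounded below, uniformly over these entrance states and over durations in $[t_1-1,t_1]$. This holds for Brownian motion, and the Girsanov density is bounded below on bounded paths after an integration by parts.

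Consequently, there is $\chi>0$, independent of $R$ and $\lambda$, such that at a suitable time every law started from $|X|\le R$ has a component of mass $\chi$ on which $x$ is uniform on the disc and $|r|\le\epsilon$.

**Step 3.** Couple these components so that their net inputs agree. The remainders are tight, uniformly in $\lambda$. With $\bar\omega=\sup_R\omega(R)<\infty$, Step 1 gives

$$
\omega(R)\le\chi C_f\epsilon+(1-\chi)\bar\omega.
$$

Hence $\bar\omega\le C_f\epsilon$ for every $\epsilon>0$. ∎

### D.3. Proof of Theorem 3.2

Appendices B and C prove item 1. They also give $X^\lambda(t_\lambda)\Rightarrow X(t)$ whenever $t_\lambda\to t>0$ and the initial states converge. For bounded Lipschitz $f$, it follows that $P_t^\lambda f$ converges to the limit semigroup, locally uniformly in the state and in $t>0$.

For $t\ge T$, write $P_t^\lambda f(X)=\mathbb E\,P_T^\lambda f(X^\lambda(t-T))$. The laws of $X^\lambda(t-T)$ are tight by (D.2). Lemma D.1 therefore gives

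$$
\lim_{T\to\infty}\ \sup_{\lambda\ge\lambda_1}\ \sup_{t\ge T}\big|P_t^\lambda f(X)-P_T^\lambda f(X)\big|=0,
$$

locally uniformly in $X$. The limit semigroup inherits this estimate and Lemma D.1. This proves item 2 for bounded Lipschitz $f$.

It also shows that the laws converge as $t\to\infty$ to limits $\Pi^\lambda$ and $\Pi$ that do not depend on the initial state, and that $\Pi^\lambda\Rightarrow\Pi$. Each $\Pi^\lambda$ is stationary by the Feller property. Then $\Pi$ is stationary by the locally uniform convergence of the semigroups. Attraction implies uniqueness. Theorem 5.1 supplies the uniform integrability needed for functions of polynomial growth. ∎

## Appendix E. Proof of Theorem 4.1

### E.1. Fluid paths

The constants in (D.2) do not depend on the noise, so the laws $\Pi_\varepsilon$, $\varepsilon\le1$, are tight. Run the limit network in its stationary state. By (A.2), Helly's theorem and Skorokhod's representation, every sequence $\varepsilon\to0$ has a subsequence along which, almost surely, $h\to\mu$ and $Y$ converges locally uniformly, while $L$ converges at continuity times of its limit. We call the limit a *fluid path*. It solves (3.3), with $Z=W(r-r^*)\in Q$.

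For bounded continuous $f$ and every $T$, stationarity shows that $\Pi_\varepsilon(f)$ converges along this subsequence to $\mathbb E\,T^{-1}\int_0^Tf(r)\,\mathrm dt$. It therefore suffices to identify the long-time average of every fluid path.

At times $t>0$, fluid paths obey the following rules.

- **(F1)** If $u(t-)<0$, then near $t$ the path is free decay with Skorokhod reflection at $v=0$.
- **(F2)** If $Z_{t-}=0$, then $Z_t=0$.
- **(F3)** If $Z_{t-}\in\partial_E$, then $L$ is constant just before $t$. Either a burst occurs at $t$, or $L$ is constant near $t$.
- **(F4)** $L_I-q_BL_E$ is nondecreasing.

To verify these, restart the approximating paths at a continuity time just before $t$. In (F1), reflection only lowers $u$, so no burst occurs in a fixed neighborhood of $t$. Continuity of the Skorokhod map then applies. Rule (F2) follows from (A.1).

In (F3), each approximating path moves freely until its first burst. It then remains near the landing point for a short time, by reflection if $\kappa>0$ and by (A.1) if $\kappa=0$. The burst times cannot accumulate before $t$, since this would contradict the value of $Z_{t-}$. The two alternatives correspond to their accumulating at $t$ or not. Rule (F4) follows from (3.4).

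### E.2. A conserved quantity

In terms of rates, the sides $\partial_E$ and $\partial_I$ are parametrized by

$$
P_E(z)=r^*-z(w_{EI},w_{EE}),\quad 0<z\le\bar z=r_E^*/w_{EI},\qquad
P_I(z)=r^*+z(w_{II},w_{IE}),\quad z>0.
$$

A burst sends $P_E(z)$ to $P_I(\kappa z)$. Since $\mu_E>0$ and $\mu_I\ge0$, the ratio $r_I/r_E$ strictly increases along $P_E$ and does not increase along $P_I$. Also, $u\le0$ forces $r_I>0$.

A path that is off the corner must eventually burst or reach the corner. Otherwise $r_E$ decays below $r_E^*$, which puts $\partial_I$ out of reach. Then $r\to0$ and $u\to\mu_E>0$, which is impossible. After discarding an initial interval, we may thus assume $r_E>0$.

In free decay, $\dot u=br_I-ar_E$ and $\dot v=dr_I-cr_E$, and the quantity

$$
H(r)=\tau_E\log\frac{r_E}{r_E^*}-\tau_I\log\frac{r_I}{r_I^*}
$$

is conserved. Put $H_E=H\circ P_E$ and $H_I=H\circ P_I$. Then

$$
H_E'=-\frac{\tau_E\tau_I}{r_Er_I}(br_I-ar_E),\qquad H_I'=\frac{\tau_E\tau_I}{r_Er_I}(dr_I-cr_E). \tag{E.1}
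$$

Thus $H_E$ starts at $0$, possibly rises, and then decreases to $-\infty$. Reflection acts only where $dr_I>cr_E$. This is an initial segment of $P_I$, possibly empty, on which $H>0$.

A burst changes $H$ by

$$
D(z)=H_I(\kappa z)-H_E(z),
$$

which is the difference between the two sides of (4.1). We have $D(0)=0$ and $D(z)\to\infty$ as $z\uparrow\bar z$. Differentiation shows that $D'$ has the sign of $qg_I-q_Bg_E$, where

$$
g_E=\Big(1+\frac{\kappa zw_{II}}{r_E^*}\Big)\Big(1-\frac{zw_{EI}}{r_E^*}\Big),\qquad
g_I=\Big(1+\frac{\kappa zw_{IE}}{r_I^*}\Big)\Big(1-\frac{zw_{EE}}{r_I^*}\Big).
$$

### E.3. The case $q<q_B$

The polynomial $qg_I-q_Bg_E$ has degree at most two. It is negative at $0$ and positive at $\bar z$, so it changes sign exactly once. Hence $D$ has exactly one zero $z_*$ in $(0,\bar z)$, with $D<0$ before it and $D>0$ after it.

Since $q<c/d$, free decay has $\dot v<0$ on $\partial_I$ and at the corner. There is therefore no reflection, $H_I$ is strictly decreasing, and free decay cannot arrive at the corner. The path cannot rest at the corner either, because $\mathrm dL=r^*\mathrm dt$ would violate (F4). So every fluid path bursts.

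Suppose $\kappa>0$. A burst from $P_E(z)$ lands at the level $H_I(\kappa z)<0$. The next burst is from $P_E(F(z))$, where $F(z)$ is the unique solution of

$$
H_E(F(z))=H_I(\kappa z).
$$

The map $F$ is continuous and increasing, and $F(z)-z$ has the sign of $-D(z)$. Its iterates converge to $z_*$. The time averages of the path therefore converge to those of the cycle.

Suppose $\kappa=0$. Then $q<a/b$, and bursts land at the corner. Near the corner, free decay strictly decreases both $u$ and $v$. By (F1) and (F3), a path that is off the corner can neither burst nor return while it remains in this neighborhood. There are times off the corner arbitrarily soon after each landing, so the path leaves by free decay at the level $H=0$. Its next burst is from $P_E(z_*)$. From then on it repeats the cycle exactly. This proves (a).

### E.4. The case $q\ge q_B$

Using $\mu=-Wr^*$, we find

$$
g_I-g_E=z\,\frac{\mu_E-\kappa\mu_I}{r_E^*r_I^*}+\kappa z^2\Big(\frac{w_{EI}w_{II}}{(r_E^*)^2}-\frac{w_{EE}w_{IE}}{(r_I^*)^2}\Big).
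$$

The last bracket is positive, since $\mu_E>0$ and $\mu_I\ge0$. With $\kappa\mu_I\le\mu_E$, it follows that $g_I>g_E$, and so $D>0$ on $(0,\bar z)$. Since $q\ge a/b$, (E.1) shows that $H_E$ is strictly decreasing and negative.

Put $V=\min(H,0)$. Off the corner, $V$ is unchanged by free decay and by reflection, and it increases at bursts.

The corner is absorbing. Indeed, by (F2), an excursion from it would start with $V=0$, and $V$ would remain $0$. Such an excursion cannot burst, because $H<0$ on $\partial_E$. It cannot return without bursting, because $r_E$ strictly decreases. We showed in E.2 that one of these two events must occur.

A path that never reaches the corner has infinitely many bursts, from points $P_E(z_i)$. They satisfy

$$
H_E(z_{i+1})=H_E(z_i)+D(z_i)<0.
$$

Hence $z_i$ decreases and $D(z_i)\to0$, so $z_i\to0$. Between consecutive bursts, $r_E$ lies between $r_E^*-z_{i+1}w_{EI}$ and $r_E^*+\kappa z_iw_{II}$, while $H=H_E(z_{i+1})\to0$. Thus every fluid path converges to $r^*$. This proves (b). ∎
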